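# A CLASSIFICATION OF THE REORTHOGONALISATIONS THAT KEEP PARALLEL FASTICA FREE OF SPURIOUS ATTRACTORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Parallel FastICA applies the one-unit iteration to every column of an orthogonal matrix and then restores orthogonality. For the ideal ICA model with exact expectations, we determine which ways of restoring orthogonality preserve global convergence. We admit every continuously differentiable rule that respects orthogonal changes of coordinates and column signs, and obtain a dichotomy in every dimension.

Suppose one-unit FastICA converges from almost every start on every subset of the sources. If the rule is *sequential*, as the QR-decomposition is, then the parallel algorithm with arbitrarily small random perturbations separates all sources from every start, up to the order of the perturbation. For every other rule, some smooth convex even contrast and some sources satisfy the same hypothesis and produce a quadratically attracting fixed point that is not a demixing matrix.

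These contrasts are specially constructed. For the standard tanh and Gauss nonlinearities and Student sources with $2<\nu<3$, we show that every rule treating the columns symmetrically has a spurious attractor in high dimension. Seven sources suffice if $\nu<15/7$.

## 1. INTRODUCTION

FastICA is one of the standard algorithms of Independent Component Analysis (ICA), see [2]. Its one-unit version extracts a single source. To extract all sources at once, one runs $m$ copies and reorthogonalises them after each sweep, usually by a polar decomposition.

Hüper, Shen and Seghouane [1] proposed the QR-decomposition instead. They remarked that global convergence of the one-unit iteration would not easily carry over to the polar version, whereas under QR it carries over at least to the first column. From their experiments they conjectured that the polar decomposition is the wrong choice. This raises the question of which reorthogonalisations do carry global convergence over.

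Local analysis cannot decide this, since both versions converge quickly near a solution [3],[4],[5]. The known global results concern particular cases.

- For the kurtosis contrast, Oja and Yuan [4] treat the polar version with two sources.
- Boumal [8] and Jin [9] prove a conjecture of [7], that the entrywise $\ell_4$ norm has no spurious local maxima on the orthogonal group $O_m$.
- One-unit iterations converge from almost every start under a hidden convexity assumption [10], but can have spurious attractors for bimodal sources [6].

None of these results isolates failures caused by the reorthogonalisation itself.

In this paper we answer the question for all continuously differentiable equivariant rules. Call a rule sequential if it never turns one particular column, never turns a second one once the first is orthogonal to the rest, and so on. Theorem 4.1 states that these are exactly the rules that never create a spurious attractor, over all contrasts and sources for which one-unit FastICA converges globally on every subset of the sources. They are also exactly the rules that inherit global convergence under small random perturbations. The statement resembles the dictatorship theorems of social choice: no compromise between the columns is safe.

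Theorem 3.3 shows that the obstruction also occurs for the usual nonlinearities with heavy-tailed or sparse sources. It covers the textbook symmetric FastICA algorithm. For rules that ignore column lengths and never push columns towards each other, it shows that these models alone force asymptotic first-order agreement with Gram-Schmidt.

All results assume exact expectations. We do not estimate the basins of the spurious attractors, and we do not claim that they explain the oscillations observed in [1].

Recall that the whitened observation is $As$, with $A\in O_m$ and $s$ the vector of sources. All algorithms below are equivariant, so we take $A=I$. The demixing matrices then form the set $\mathcal P$ of signed permutation matrices.

## 2. ALGORITHMS

Norms are Euclidean or Frobenius, and $e_1,\dots,e_m$ are the coordinate vectors. A *sign matrix* $S$ is diagonal with entries $\pm1$, and the vectors $Sx$ are the *sign copies* of $x$. A *coordinate sphere* is the unit sphere in the span of some of the $e_i$.

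A *model* consists of independent sources $s_1,\dots,s_m$ with mean zero and variance one, and a smooth convex even contrast $G$. We require $|G''(u)|+|G'''(u)|\le C(1+|u|)^k$ and $\mathbb E|s_i|^{k+2}<\infty$ for some $k\ge0$. One-unit FastICA is the map

$$\psi(x)=\frac{y(x)}{\|y(x)\|},\qquad y(x)=\mathbb E[G'(x^\top s)s]-\mathbb E[G''(x^\top s)]x. \tag{1}$$

Adding a multiple of $u^2$ to $G$ does not change $y$. The map $y$ is odd and $C^1$, with

$$\mathrm Dy(x)=M-xv^\top,\qquad M=\mathbb E[G''(x^\top s)(ss^\top-I)],\quad v=\mathbb E[G'''(x^\top s)s]. \tag{2}$$

If $x_i=0$, then by independence $y_i(x)$, $v_i$ and the $i$th row and column of $M$ vanish. Hence $\psi$ preserves coordinate spheres, and $\mathrm Dy(e_i)$ vanishes on $e_i^\perp$. Global convergence of the one-unit algorithm will mean the following.

**(H)** The map $y$ has no zero on the unit sphere. On every coordinate sphere, the iterates of $\psi$ converge up to sign to a coordinate vector from almost every start.

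**Definition 2.1** *A rule is a $C^1$ map $\mathcal R:GL_m\to O_m$ such that*

$$\mathcal R(\Lambda)=I,\qquad \mathcal R(UYS)=U\,\mathcal R(Y)\,S$$

*for all positive diagonal $\Lambda$, all $U\in O_m$ and all sign matrices $S$.*

*It is symmetric if it commutes with permutations of the columns.*

*It is sequential if the columns can be numbered so that, for every $j$, column $j$ of $\mathcal R(Y)$ equals $y_j/\|y_j\|$ whenever each of $y_1,\dots,y_{j-1}$ is orthogonal to all other columns of $Y=[y_1,\dots,y_m]$.*

The QR-decomposition is sequential. The polar decomposition is symmetric, whether the columns are normalised first, as in [1], or not, as in [2]. Every rule gives a parallel algorithm.

**Algorithm 2.2**

1. *Choose $X^{(0)}\in O_m$ and $\varepsilon\ge0$. Set $k=0$.*
2. *Compute $Y^{(k)}=[y(x_1^{(k)}),\dots,y(x_m^{(k)})]$.*
3. *Draw $N^{(k)}$ independently and uniformly from the unit ball of $\mathbb R^{m\times m}$. Set $X^{(k+1)}=\mathcal R(Y^{(k)}+\varepsilon N^{(k)})$.*
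4. *Increase $k$ and return to 2.*

For $\varepsilon>0$, loss of rank has probability zero. We say that the algorithm *converges globally* if there is a $C$ such that, for all sufficiently small $\varepsilon>0$ and every start,

$$\limsup_{k\to\infty}\operatorname{dist}(X^{(k)},\mathcal P)\le C\varepsilon\quad\text{almost surely.}$$

Let $\Phi$ denote the exact sweep, with $\varepsilon=0$. It satisfies $\Phi(XS)=\Phi(X)S$. A *trap* is a matrix $X_*\notin\mathcal P$ such that $\Phi(X_*)=X_*S$ for some sign matrix $S$, and the derivative of $X\mapsto\Phi(X)S$ at $X_*$ has spectral radius less than one. Up to column signs, a trap attracts an open set of starts.

We shall need the derivative of a rule. Write $\mathcal R((I+F)\Lambda)=I+L(F)+o(\|F\|)$, where $L(F)$ is skew. Since $L(SFS)=SL(F)S$, the entry $L(F)_{jl}$ depends only on $F_{jl}$ and $F_{lj}$. Since $\mathcal R(U\Lambda)=U$, the map $L$ fixes skew matrices. Therefore

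$$L(F)_{jl}=c_{jl}F_{jl}-c_{lj}F_{lj},\qquad c_{jl}+c_{lj}=1\quad(j\ne l). \tag{3}$$

We call the numbers $c_{lj}$, which may depend on $\Lambda$, the *shares*, and put $c_{ll}=0$. When columns $l$ and $j$ are slightly non-orthogonal, $c_{lj}$ is the fraction of the correction borne by column $l$. Nonnegative shares mean that neither column is pushed towards the other.

A symmetric rule has $c_{lj}=1/2$ for columns of equal length. A sequential rule has $c_{lj}=0$ for $j>l$, as one sees by perturbing $F_{lj}$ alone. It therefore agrees with Gram-Schmidt to first order.

## 3. EXAMPLES

Throughout this section the contrast satisfies, up to an additive constant,

$$G''(u)=\int_0^\infty\cos(\omega u)\,d\mu(\omega),$$

where $\mu\neq0$ is a finite positive measure on $(0,\infty)$ with finite first moment. For $G'=\tanh$ its density is $\omega/\sinh(\pi\omega/2)$. For the Gauss nonlinearity $G'=ue^{-u^2/2}$ it is $\sqrt{2/\pi}\,\omega^2e^{-\omega^2/2}$.

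The sources are identically distributed Gaussian scale mixtures. Their characteristic function is $\chi(z)=\mathbb Ee^{-Vz^2/2}$, with $V\ge0$ non-constant and $\mathbb EV=1$. Two examples are the standardised Student law with $\nu>2$ degrees of freedom, and the Bernoulli-Gaussian law with activity $\alpha\in(0,1)$, for which $\chi(z)=1-\alpha+\alpha e^{-z^2/2\alpha}$.

The one-unit algorithm behaves well on these models, by a monotonicity of the kind used in [10],[11].

**Lemma 3.1** *These models satisfy (H). If the unit vector $x$ has $k$ nonzero entries, all of equal modulus, then*

$$y(x)=-a_kx,\qquad \mathrm Dy(x)d=-b_kP_xd\quad(d\perp x),$$

*where $b_k\ge a_k>0$ and $P_x$ deletes the entries outside the support of $x$. For Student sources $b_k\le(\nu-1)a_k$. For Bernoulli-Gaussian sources and fixed $k$, $b_k/a_k\to1$ as $\alpha\to0$.*

PROOF. Put

$$h(z)=1+\frac{\chi'(z)}{z\chi(z)}=1-\frac{\mathbb E[Ve^{-Vz^2/2}]}{\mathbb E[e^{-Vz^2/2}]}.$$

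Then $h(0)=0$, and $h$ increases strictly with $|z|$, because its derivative in $z^2/2$ is a variance. Inserting the integral for $G''$ into (1) gives

$$y_i(x)=-x_i\int h(\omega x_i)\prod_l\chi(\omega x_l)\,d\mu(\omega). \tag{4}$$

Thus $y\ne0$ on the sphere. Suppose that $|x_1|$, say, is the unique largest modulus. Each step multiplies $|x_i/x_1|$, $i\neq1$, by a continuous factor less than one. These ratios therefore converge. The factors are still less than one at the limit, so the limits are zero. This proves (H).

At the given $x$, the product in (4) has zero derivative along every $d\perp x$. With $z=\omega/\sqrt k$ we obtain the stated formulas, where

$$a_k=\int h(z)\chi(z)^k\,d\mu,\qquad b_k=\int(zh)'(z)\,\chi(z)^k\,d\mu .$$

Here $h\le(zh)'=1+\chi''/\chi-(\chi'/\chi)^2$.

The Student density is proportional to $(\nu-2+s^2)^{-(\nu+1)/2}$. Integration by parts gives

$$(\nu-1)\,\mathbb E[s\sin zs]=z\,\mathbb E[(\nu-2+s^2)\cos zs].$$

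This says that $1+\chi''/\chi=(\nu-1)h$, so $b_k\le(\nu-1)a_k$. In the Bernoulli-Gaussian case both integrands lie in $[0,2]$ and tend to $1$ for every $\omega>0$. □

Since $b_k\ge a_k$, one-unit FastICA does not contract perturbations within the support of such a vector, but it annihilates all others. We look for orthogonal matrices at which reorthogonalisation moves a large part of every perturbation off the support. Certain classical weighing matrices do this, see [12] for such families. The eigenvalue estimate below uses the multiplicity argument of Sarnak and Xue, in the form familiar from [15].

**Lemma 3.2** *Let $(n,k,\lambda)$ be $(7,4,7/8)$, or $\big((q^2-1)/2,\ q,\ 1/2+q^{-1/6}\big)$ for a prime $q\ge5$. There is a $W\in O_n$ with entries $0,\pm k^{-1/2}$, in which any two rows, and any two columns, overlap in $0$ or $2$ places, such that*

$$\|\operatorname{skew}(W^\top E)\|^2\le\lambda\|E\|^2,\qquad\|P(W\Omega)\|^2\le\lambda\|\Omega\|^2 \tag{5}$$

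*for all $E=PE$ and all skew $\Omega$. Here $P$ deletes the entries outside the support of $W$, and $\operatorname{skew}F=(F-F^\top)/2$.*

PROOF. The two maps in (5) are adjoint, so the first inequality suffices. Consider any $W$ with the stated entries and overlaps. Call two positions of its support *opposite* if they are opposite corners of a rectangle with all four corners in the support. Let $B$ be the adjacency matrix of this $(k-1)$-regular graph.

Write $E_{ij}=W_{ij}f_{ij}$. By orthogonality, the four entries of each such rectangle have negative product. Hence, on the support,

$$(WE^\top W)_{ij}=W_{ij}(Kf)_{ij},\qquad K=\Pi_r+\Pi_c-(I+B)/k,$$

where the orthogonal projections $\Pi_r,\Pi_c$ average over rows and columns. The symmetric operator $K$ fixes constants. Let $\beta\geq0$ be an upper bound for the eigenvalues of $B$ on functions of sum zero. Then $K\succeq-\frac{1+\beta}{k}I$. Since

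$$2\|\operatorname{skew}(W^\top E)\|^2=\|E\|^2-\langle E,WE^\top W\rangle,$$

inequality (5) holds with $\lambda=\frac12+\frac{1+\beta}{2k}$.

For $n=7$, take the circulant with first row $\frac12(-1,1,1,0,1,0,0)$. Its support consists of the non-incident point-line pairs of the Fano plane. Two pairs are opposite when together they cover the plane. This is the Coxeter graph, whose second largest eigenvalue is $2$, see [13, §12.3]. Thus $\lambda=7/8$.

For the second family, choose one vector from each pair $\pm v$ in $\mathbb F_q^2\setminus\{0\}$. Set $W_{vw}=\pm q^{-1/2}$ if $\det(v,w)=\pm1$, and $W_{vw}=0$ otherwise. Each row has $q$ nonzero entries. Distinct rows with proportional indices do not overlap. Other pairs of rows overlap twice, with products of opposite sign. So $W$ is orthogonal, and $W^\top=-W$.

The positions of the support correspond to the matrices $\pm(v,w)$ in $\Gamma=SL_2(\mathbb F_q)$. The position $(v+\tau w,\,w+\sigma v)$, with $\sigma\tau\neq0$, lies in the support exactly when $\sigma\tau=2$. Hence $B=(q-1)T$, where $T$ averages the right translations by

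$$g_\sigma=\begin{pmatrix}1&-\sigma\\2/\sigma&-1\end{pmatrix},\qquad\sigma\ne0 .$$

With $u=a/b$, $t=b/c$ and $\pi=(u-1)(t-1)$, multiplication gives

$$g_ag_bg_c=\begin{pmatrix}2\pi-1&(u-\pi)b/t\\ *&1-2\pi/(ut)\end{pmatrix}.$$

The triples with $\pi\in\{0,u\}$ have proportion at most $3/(q-1)$. For any other triple, the diagonal determines $\{u,t\}$, and then the upper right entry determines $b$. These other triples thus induce a measure $\xi$ on $\Gamma$ with $\sum_g\xi(g)^2\le2/(q-1)^3$.

Every nontrivial irreducible representation $\rho$ of $\Gamma/\{\pm I\}$ has dimension at least $(q-1)/2$, see [14]. Plancherel's identity gives $\dim\rho\cdot\|\rho(\xi)\|^2\le q(q^2-1)\sum_g\xi(g)^2$. On functions of sum zero, the operator norm of $T^3$ is therefore at most

$$\frac3{q-1}+2\sqrt{\frac{q(q+1)}{(q-1)^3}}\le\frac5{\sqrt q}.$$

As $T$ is symmetric, we may take $\beta=5^{1/3}q^{5/6}$. Then $(1+\beta)/q\le2q^{-1/6}$. □

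**Theorem 3.3** *Consider a model of this section, and let $b_k\le ra_k$ for $2\le k\le m$.*

*(i) Suppose that the shares of a rule are at most $\theta$ for columns of equal length. There is a trap if $m\ge7$ and $\theta r<4/7$. There is also a trap if $\theta r(1+2q^{-1/6})<1$ for some prime $q\ge5$ with $(q^2-1)/2\le m$.*

*(ii) Suppose that a rule ignores column lengths, has nonnegative shares and has no trap. Then the columns can be numbered so that, for every $l$ and with $N=m-l+1$,*

$$\sum_{j>l}c_{lj}\le4(r-1)N+5N^{23/24}. \tag{6}$$

PROOF. Let $X_*$ contain $W$ in $n$ chosen columns, completed by coordinate vectors. By Lemma 3.1, $\Phi(X_*)=-X_*$.

Consider a tangent vector $X_*\Omega$, and let $\Omega_0$ be the block of $\Omega$ belonging to the chosen columns. By Lemma 3.1 and (3), the derivative of $-\Phi$ replaces $\Omega$ by $(b_k/a_k)L(W^\top P(W\Omega_0))$, padded with zeros. Its nonzero eigenvalues are those of

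$$E\mapsto(b_k/a_k)\,P\big(W\,L(W^\top E)\big), \tag{7}$$

acting on the matrices $E=PE$ whose columns satisfy $E_l\perp w_l$. It suffices to make (7) a contraction. Let $\|E\|=1$ and $F=W^\top E$, with skew part $F_a$ and symmetric part $F_s$.

(i) By (3), $L(F)_{jl}=(F_a)_{jl}+(c_{jl}-c_{lj})(F_s)_{jl}$. Put $\tau=2\theta-1\in[0,1]$. We have $\|F_a\|\le\sqrt\lambda$ and $\|F_a\|+\|F_s\|\le\sqrt2\le2\sqrt\lambda$. Hence

$$\|L(F)\|\le(1-\tau)\|F_a\|+\tau(\|F_a\|+\|F_s\|)\le2\theta\sqrt\lambda .$$

By (5), the map (7) has norm at most $2\theta\lambda r<1$.

(ii) Put $\gamma=4(r-1)+5N^{-1/24}$. We show that every set $J$ of $N$ columns contains an $l$ with $\sum_{j\in J}c_{lj}\le\gamma N$. Removing such columns one at a time gives the numbering.

Suppose that no such $l$ exists. Then $\gamma<1/2$ by (3), so $N>10^{24}$. Choose a prime $q\in(N^{1/4}/2,N^{1/4}]$. Assign to each column $w_l$ of the corresponding $W$ an independent uniform place $\iota(l)\in J$. Two places coincide with probability at most $n^2/2N\le1/8$.

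Fix $l$, and let $H_l$ be the space of vectors orthogonal to $w_l$ and supported within its support. For $j\ne l$, let $v_j\in H_l$ be the restriction of $w_j$ to that support. Then $\|v_j\|^2\le2/q$, and $\sum_{j\neq l} v_jv_j^\top$ is the identity on $H_l$. Given $\iota(l)$, the numbers $c_{\iota(l)\iota(j)}\in[0,1]$ are independent, with mean at least $\gamma$.

The matrix Chernoff inequality [16] concerns a sum of independent positive semidefinite $d\times d$ matrices with eigenvalues at most $\rho$. If the expected sum is at least $\gamma I$, then the sum is at least $\frac\gamma2I$ except with probability $de^{-\gamma/8\rho}$. Here the total failure probability over all $l$ is at most $nqe^{-\gamma q/16}<1/2$, because $\gamma q\ge4q^{5/6}$ and $q>5\cdot10^5$.

So there is an injective placement for which, after relabelling,

$$\sum_jc_{lj}F_{jl}^2\ge\tfrac\gamma2\|E_l\|^2\quad\text{for all $l$ and all $E$.}$$

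By convexity, $L(F)_{jl}^2\le c_{jl}F_{jl}^2+c_{lj}F_{lj}^2$. Summing, and using $c_{jl}=1-c_{lj}$, gives $\|L(F)\|^2\le2(1-\gamma/2)$. The squared norm of (7) is thus at most

$$2\lambda r^2(1-\gamma/2)\le\exp\big(2.25N^{-1/24}+2(r-1)-\gamma/2\big)<1 .$$

This gives a trap, a contradiction. □

For Student sources we may take $r=\nu-1$. Every symmetric rule therefore has a trap when $\nu<15/7$ and $m\ge7$, and when $\nu<3$ and $m$ is large. The same holds for sufficiently sparse Bernoulli-Gaussian sources and $m\ge7$. Each affected output is an equal-weight mixture of $k$ sources.

Suppose a rule as in (ii) has no trap for $\nu$ arbitrarily close to $2$, or for $\alpha$ arbitrarily close to $0$. As there are finitely many numberings, (6) then holds with $r=1$. The shares differ from those of Gram-Schmidt by $O(m^{-1/24})$ on average. This bound is of asymptotic interest only.

## 4. GLOBAL CONVERGENCE

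When all models are admitted, the answer becomes exact in every dimension, and no assumption on the shares is needed.

**Theorem 4.1** *For a rule in any dimension $m\ge2$, the following are equivalent.*

*(a) The rule is sequential.*

*(b) Algorithm 2.2 converges globally for every model satisfying (H).*

*(c) There is no trap for any model satisfying (H).*

*If the rule is not sequential, the model violating (c) can be chosen with symmetric sources and with a trap that attracts quadratically.*

The idea behind necessity is that a rule which turns every column can undo a step in which every column moves. We must realise such a step by a model without damaging the one-unit dynamics. The next two lemmas do this.

Call a model *special* if

- $G$ is a positive multiple of $u^4$, plus a multiple of $u^2$, plus finitely many terms $c\cos\omega u$;
- each source has an even density lying between two positive multiples of $(1+|s|)^{-8}$;
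- each characteristic function $\chi_l$ has compact support.

The term in $u^2$ only serves to make $G$ convex. By symmetry of the sources, $y(Sx)=Sy(x)$.

The density proportional to $(\sin s/s)^8$, convolved with a Gaussian, has the two source properties. Mixtures of two of its dilates have them too, and realise unit variance with any sufficiently large kurtosis. Taking for $G$ a small multiple of $u^4$, we obtain special models with

$$y^0(x)=(\kappa_1x_1^3,\dots,\kappa_mx_m^3)^\top \tag{8}$$

for any $\kappa_i>0$. Under (8), the ratios of the numbers $\kappa_ix_i^2$ are cubed at each step. The iteration converges whenever their maximum is unique, so (H) holds.

**Lemma 4.2** *Take a special model, a unit vector $p$ with support $J$, a neighbourhood $V$ of $p$ on the sphere, and $i,j\in J$. Let $Q(x)=c(x_i-p_i)$ or $Q(x)=c(x_i-p_i)(x_j-p_j)$. There is a special model whose map is $y+\zeta$ near the sphere, where $\zeta$ vanishes on the sphere outside the sign copies of $V$. Moreover:*

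- *for linear $Q$, $\zeta(p)=ce_i$ and $\|\zeta\|\le C_m|c|$ on the sphere, with $C_m$ depending only on $m$;*
- *for quadratic $Q$, $\zeta(p)=0$, $\mathrm D\zeta(p)=\mathrm D^2Q$, and $\|\zeta\|$ can be made arbitrarily small on the sphere.*

PROOF. Let $b$ exceed all frequencies in $G$, with every $\chi_l$ supported in $[-b,b]$. Take $\omega$ large and $0<w\le\omega^{-2}$. Fix a smooth $\varphi:\mathbb R\to[0,1]$, supported in $[-1,1]$ and equal to one near zero.

The function $Q(x)\prod_{l\in J}\varphi((x_l-p_l)/w)$ is a product of functions of the single variables $x_l$, $l\in J$, each supported within $w$ of $p_l$. Let $f_l$ be their even extensions. For $l\in J$ put

$$\tilde\chi_l(z)=\chi_l(z)+\delta f_l(z/\omega),$$

and put $\tilde\chi_l=\chi_l$ otherwise.

For large $\omega$, the added term vanishes on $[-b,b]$. It changes the density by $\delta$ times an even Schwartz function with vanishing moments. For small $\delta>0$ we therefore obtain sources of the required kind. The existing terms of $G$ contribute the same to $y$ as before, since they involve only moments up to order four and the values of $\chi_l$ on $(-b,b)$.

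Now add $\delta^{-|J|}\cos\omega u$ to $G$. By (1), this adds

$$\zeta(x)=\nabla\Theta(x)+\omega^2\Theta(x)\,x,\qquad\Theta(x)=\delta^{-|J|}\prod_l\tilde\chi_l(\omega x_l).$$

If $\Theta(x)\ne0$, then each coordinate satisfies either $|x_l|\le b/\omega$, or $l\in J$ and $\big||x_l|-|p_l|\big|\le w$. If the first alternative holds for some $l\in J$, then $\|x\|^2\le1-p_l^2+O(1/\omega)$. Near the unit sphere we thus have

$$\Theta(x)=\prod_{l\in J}f_l(x_l)\prod_{l\notin J}\chi_l(\omega x_l).$$

This function is supported within $O(1/\omega)$ of the sign copies of $p$. Near $p$, it is $Q$ times a $C^2$ factor equal to one at $p$, which gives the stated values at $p$.

For linear $Q$ we have $|\Theta|\le|c|w$. Its partial derivatives are at most $|c|(1+\|\varphi'\|_\infty)$ for $l\in J$, and at most $|c|w\omega$ for $l\notin J$. Since $w\omega^2\le1$, the bound on $\zeta$ follows. For quadratic $Q$, all these bounds gain a factor $O(w)$. □

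For a vector $z$ with first coordinate $z_1\ne0$, let $A(z)$ be the shortest arc on the sphere from $\operatorname{sign}(z_1)e_1$ to $z/\|z\|$. On this arc the first coordinate has modulus at least $|z_1|/\|z\|$.

**Lemma 4.3** *Let $p^1,\dots,p^n$ be unit vectors with $0<|p^l_1|<1$, none a sign copy of another. Let $z^l$ be supported within the support of $p^l$, with $z^l_1p^l_1>0$. Assume that*

$$\text{if a sign copy of $p^k$ lies on $A(z^l)$, then }|p^k_1|>|p^l_1|. \tag{9}$$

*Then for any $\kappa_2,\dots,\kappa_m>0$ there is a special model satisfying (H) with*

$$y(p^l)=z^l,\qquad\mathrm Dy(p^l)=0\ \text{ on }(p^l)^\perp,\qquad y(e_i)=\kappa_ie_i\quad(i\ge2).$$

PROOF. Choose $\delta\in(0,1/2)$ and open neighbourhoods $U_l$ of $A(z^l)$ and $V_l$ of $p^l$ on the sphere such that

- $|x_1|>\delta$ on $U_l$, and $\delta<|x_1|<1-\delta$ on $V_l$;
- sign copies of $V_k$ and $V_l$ are disjoint for $k\ne l$;
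- $U_l$ meets a sign copy of $V_k$ only if $|p^k_1|>|p^l_1|$.

Start from (8) with $\kappa_1$ large. Its one-unit map sends $\{|x_1|>\delta\}$ into the caps $\{|x_1|>1-\delta\}$, on which it converges to $\pm e_1$. Also, the segment from $y^0(p^l)$ to $z^l$ avoids zero and normalises into $U_l$. The same is then true of its $\eta$-neighbourhood, for some $\eta>0$. Shrink $V_l$ so that $y^0(V_l)$ lies in this neighbourhood.

Join $y^0(p^l)$ to $z^l$ by a staircase that stays within $\eta/3$ of the segment. Its steps are $ce_i$, with $i$ in the support of $p^l$ and $C_m|c|<\eta/3$. Carry out each step by Lemma 4.2, on a neighbourhood inside $V_l$ so small that the current $y$ stays within $\eta/3$ of $y(p^l)$ there. At the end $y(p^l)=z^l$, and $y(V_l)$ still lies within $\eta$ of the segment.

By (2), now $\mathrm Dy(p^l)=M-p^lv^\top$, where $M$ and $v$ vanish outside the support of $p^l$. Use the quadratic case of Lemma 4.2 repeatedly to add the symmetric matrix $-M+p^lv^\top+v(p^l)^\top$, keeping the values within $\eta$ of the segment. The derivative becomes $v(p^l)^\top$, which vanishes on $(p^l)^\perp$.

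Do all this for every $l$. The final $y$ has no zero on the sphere. It equals $y^0$ outside the union $\mathcal V$ of the sign copies of the $V_l$, and $\psi(V_l)\subset U_l$.

Along consecutive visits of an orbit to $\mathcal V$, the number $|p^l_1|$ increases strictly. So an orbit that enters $\mathcal V$ leaves it after at most $n$ steps, at a point with $|x_1|>\delta$. It then enters the caps and converges to $\pm e_1$. Every other orbit is an orbit of (8). Hence (H) holds. □

PROOF OF THEOREM 4.1.

*(a) implies (b).* At a matrix in $\mathcal P$, Step 2 gives a nonsingular matrix and has zero derivative along $O_m$. Near $\mathcal P$ we therefore have

$$\operatorname{dist}(X^{(k+1)},\mathcal P)\le\tfrac12\operatorname{dist}(X^{(k)},\mathcal P)+C\varepsilon .$$

So a fixed small open neighbourhood $\mathcal B$ of $\mathcal P$ is invariant for all small $\varepsilon$. It suffices to show that $\mathcal B$ is reached almost surely.

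We first steer an arbitrary start into $\mathcal P$ by finitely many perturbations of norm less than $\varepsilon$. Suppose that the first $j-1$ columns are already signed coordinate vectors. The other columns, and their images under $y$, lie in the complementary coordinate subspace $\Sigma$. Leave the first $j-1$ columns unperturbed, and perturb the others within $\Sigma$. Arbitrarily small perturbations of the columns after $j$ keep the matrix nonsingular.

By (a), the first $j-1$ columns remain signed coordinate vectors, and column $j$ follows the perturbed one-unit iteration in $\Sigma$. By (H), one small perturbation puts it on a convergent orbit. A later one puts it exactly on a signed coordinate vector. Induction on $j$ leads to $\mathcal P$.

By continuity, all nearby starts and nearby perturbations lead into $\mathcal B$. By compactness of $O_m$, there are $K$ and $\pi_0>0$ such that $\mathcal B$ is reached from any start within $K$ sweeps with probability at least $\pi_0$. The Markov property gives (b).

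*(b) implies (c).* In a suitable norm, the exact sweep is a contraction near a trap, up to column signs. For small $\varepsilon$, the perturbed iterates thus stay near the trap and away from $\mathcal P$.

*(c) implies (a).* Suppose that columns $1,\dots,j-1$ with the sequential property have been found, where possibly $j=1$. Consider the nonsingular $Y$ in which each of these columns is orthogonal to all others. Their Gram matrices $\Gamma=Y^\top Y$ form a convex set $\mathcal G$.

For $l\ge j$, let $Z_l\subset\mathcal G$ be the set on which $y_l$ is parallel to some column of $\mathcal R(Y)$. By equivariance, this condition depends only on $\Gamma$, so we may take $Y=\Gamma^{1/2}$. The sets $Z_l$ are closed in $\mathcal G$ and invariant under $\Gamma\mapsto S\Gamma S$. On $Z_l\cap Z_k$ with $k\ne l$, we have $\Gamma_{lk}=0$.

*Case 1: the $Z_l$ cover $\mathcal G$.* Take a $\Gamma\in\mathcal G$ whose entries with both indices at least $j$ are positive. It belongs to some $Z_l$. Consider the convex set

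$$\mathcal G_+=\{\Gamma\in\mathcal G:\ \Gamma_{lk}>0\text{ for all }k\ge j\}.$$

Within $\mathcal G_+$, the complement of $Z_l$ is the union of the other $Z_k$, which is closed. By connectedness, $Z_l\supset\mathcal G_+$. Changing signs and taking closures gives $Z_l=\mathcal G$.

Thus $y_l/\|y_l\|$ is always a signed column of $\mathcal R(Y)$. Its position and sign are locally constant, and at $\Gamma=I$ they are $l$ and $+$. So column $l$ can be taken as the $j$th column of the sequential numbering.

*Case 2: some $Y$ belongs to no $Z_l$.* We construct a trap, contradicting (c). Replace $Y$ by $\mathcal R(Y)^\top Y$. Then $\mathcal R(Y)=I$ and $Y=\Lambda\oplus R$, where $\Lambda$ is positive diagonal and $R=[r_1,\dots,r_d]$ has order $d=m-j+1$.

No $r_l$ is parallel to a coordinate vector, so $d\ge2$. The $r_l$ are not mutually orthogonal, since otherwise the rule would only normalise them.

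Regard $\mathbb R^d$ as the span of $e_1,\dots,e_d$. For $X=[p^1,\dots,p^d]\in SO_d$, put $z^l=Xr_l$. By equivariance,

$$\mathcal R\big([\Lambda_1e_{d+1},\dots,\Lambda_{j-1}e_m,z^1,\dots,z^d]\big)=[e_{d+1},\dots,e_m,p^1,\dots,p^d]=:X_*. \tag{10}$$

For $X$ in an open dense subset of $SO_d$, all entries of $X$ are nonzero, all $z^l_1$ are nonzero, and no $p^l$ is a sign copy of another. We claim that (9) can be arranged as well.

Let $d\ge3$. No sign copy of $p^k$ lies in the span of $e_1$ and $z^l$ if

$$(p^k_2z^l_3)^2-(p^k_3z^l_2)^2\ne0 .$$

This expression is analytic in $X$. The vectors $p^k$ and $z^l$ are never parallel, so some $X$ has $p^k=e_2$ and $z^l_3\ne0$. The expression is therefore nonzero on an open dense subset of the connected group $SO_d$. For generic $X$, condition (9) holds vacuously.

Let $d=2$. The lines through $r_1$ and $r_2$ have angles $\phi_1$ and $\pi/2+\phi_2$, with $\phi_1,\phi_2\in(0,\pi)$ and $\phi_1\ne\phi_2$. If the first row of $X$ is $(\cos t,\sin t)$, then for $l=1,2$ the quantity $(z^l_1)^2/\|z^l\|^2-(p^l_1)^2$ equals

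$$\sin\phi_1\,\sin(2t-\phi_1)\qquad\text{and}\qquad-\sin\phi_2\,\sin(2t-\phi_2),$$

respectively. If $\phi_1<\phi_2$, both are positive for $2t\in(\phi_1,\phi_2)$. Otherwise both are positive for $2t\in(\phi_2+\pi,\phi_1+\pi)$. For such $t$, every point of $A(z^l)$ has first coordinate of modulus greater than $|p^l_1|$. This gives (9).

Change the signs of the $z^l$ so that $z^l_1p^l_1>0$. This preserves (9) and changes (10) only by column signs. Apply Lemma 4.3 with $\kappa_{d+i}=\Lambda_i$. The resulting model satisfies (H), and by (10) we have $\Phi(X_*)=X_*S$ with $X_*\notin\mathcal P$.

At every column of $X_*$, the derivative of $y$ along the sphere vanishes. Hence $\mathrm D\Phi(X_*)=0$, and $X_*$ is a trap. Since $y$ is $C^2$ in a special model and $\mathcal R$ is locally Lipschitz,

$$\|\Phi(X')S-X_*\|\le C\|X'-X_*\|^2$$

for all $X'\in O_m$ near $X_*$.

Under (c), Case 1 therefore occurs for every $j$, and the rule is sequential. For a rule that is not sequential, Case 2 occurs for some $j$, which proves the last assertion. □
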